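\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\poly}{\mathrm{poly}}

\title{PAC Learning Mixtures of Axis-Aligned Gaussians\\
by Listing Sparse Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, O'Donnell and Servedio proved that a mixture of $k$ axis-aligned
Gaussians in $\R^n$ can be properly learned to KL divergence $\eps$ in time
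$(nL/\eps)^{O(k^3)}$, where $L$ bounds the scale of the parameters. Their
theorem needs neither separation nor a lower bound on the mixing weights.

We give a short, self-contained proof. It also lowers the running time to
$(nkL/\eps)^{O(k^2)}$ and uses only $\poly(nkL/\eps)$ samples.

The proof rests on one observation: the moment vector of each component is
close to $Sz-u$, where $S$ is an observable matrix of moments and $z,u$ have
$O(k)$ nonzero entries. The algorithm tries all $z$ and $u$ on a grid.
\end{abstract}

\section{Introduction}

In the model of distribution learning due to Kearns et al.~\cite{KMR}, a
learner sees independent draws from an unknown member $\Z$ of a known class.
It must efficiently produce a hypothesis $\Z'$ for which the Kullback--Leibler
divergence $\KL{\Z}{\Z'}$ is small. The model suits mixtures whose components
overlap, because the learner is never asked which component produced a point.

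Feldman, O'Donnell and Servedio showed that mixtures of a constant number of
product distributions are learnable in this model, first over discrete
domains~\cite{FOS08} and then for axis-aligned Gaussians~\cite{FOS06}. The
second result depends on the first through a subroutine called WAM, whose
error analysis is the hardest part of the argument.

\subsection{Results}

We prove the main theorem of~\cite{FOS06} without using any result of either
paper.

\begin{theorem}[Informal version]\label{thm:informal}
For every fixed $k$, a polynomial-time algorithm takes samples from a mixture
$\Z$ of $k$ axis-aligned Gaussians and, with high probability, returns a
mixture $\Z'$ of $k$ axis-aligned Gaussians with $\KL{\Z}{\Z'}\le\eps$.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. It has the hypotheses and
conclusion of \cite[Theorem~7]{FOS06}, with a better dependence on $k$ in the
running time. Apart from routine facts about sampling and KL divergence, the
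proof uses only the spectral theorem and Carath\'eodory's theorem.

\subsection{Comparison with other proofs and algorithms}

The only earlier proof we know of the theorem in this form is the original
one. There, WAM guesses the weights together with $k^2$ coordinate means and
solves for the other means. An analysis of singular values shows that the
solving step tolerates noise. WAM is run once for first moments and once for
second moments, and the two outputs are merged. Light and heavy components are
then treated separately, and two truncation arguments handle the Gaussian
tails. Our algorithm solves no equations, so it needs no stability analysis.
It finds each component on its own, without knowing the weights or the other
components. The proof has no case distinction on the weights and does not
truncate the distribution.

The closest later work is by Chen and Moitra~\cite{CM}, who reached the
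exponent $O(k^2)$ for mixtures of product distributions on $\{0,1\}^n$. They
combine barycentric spanners~\cite{AK}, a robust identifiability theorem for
moments of order $2k$, and a recursion on conditional distributions. Their
guarantee is in total variation, and their hypothesis may have more than $k$
components. Mixtures of Gaussians with arbitrary covariances can also be
learned without separation~\cite{BS,MV,BDJ,CK}. Those proofs are much longer
and give parameter estimates or total variation bounds, with running times not
bounded by the one in~\cite{FOS06}. Better sample bounds than ours are known
for spherical components~\cite{AJOS} and for unit covariance~\cite{HC}.

Several of our ingredients are borrowed. From~\cite{FOS08,FOS06} come the plan
of listing hypotheses and selecting by likelihood, the squaring of
coordinates, the clipping of parameters, and the idea that a few columns of
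the correlation matrix carry the information about the means. Jain and
Oh~\cite{JO} view that matrix as low rank plus block diagonal, and recover the
low-rank part under further assumptions. That means lie near a top eigenspace
is the principle behind spectral clustering~\cite{VW,KSV}, and Acharya et
al.~\cite{AJOS} search a grid in such a space. Carath\'eodory's theorem plays
for us the role that spanners play in~\cite{CM}. Our contribution is to combine
these ideas into the sparse representation of Section~\ref{sec:list}, which
replaces WAM.

\subsection{Overview of the proof and the paper}

Map each sample $x$ to $(x_1,x_1^2,\dots,x_n,x_n^2)$. The $i$th Gaussian is
determined by the mean $m^i$ of its image. The second-moment matrix of the
image of the mixture is
\[
S=M+D,\qquad M=\sum_{i=1}^k\pi^i\,m^i(m^i)^{\top},
\]
where the $\pi^i$ are the weights and $D$ is block diagonal with $2\times2$
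blocks. We can estimate $S$, but we know neither $M$ nor $D$. Since $M$ has
rank at most $k$, we have $m^i\approx Mz$ for a sparse vector $z$. The unknown
vector $u=Dz$ is then sparse too. Thus $m^i\approx Sz-u$, and we can afford to
guess both $z$ and $u$.

Section~\ref{sec:list} makes this precise, and Section~\ref{sec:moments}
applies it to Gaussians. The quantity we control is $\pi^i$ times the squared
error in $m^i$. Section~\ref{sec:convert} shows that this same quantity bounds
the contribution of component $i$ to the KL divergence, which is why small
weights need no special care. Section~\ref{sec:together} selects a hypothesis,
and Section~\ref{sec:ext} treats the Boolean cube.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{The learning problem.}
We use one symbol for a distribution, its density, and a random variable drawn
from it, and we put $\KL{\PP}{\QQ}=\int\PP\ln(\PP/\QQ)$. Operations on real
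numbers, including $\exp$ and $\ln$, have unit cost. As in~\cite{FOS06}, the
learner knows $k$ and bounds $\mu_{\max},\sigma_{\max}\ge1\ge\sigma_{\min}>0$.

\begin{definition}
A \emph{bounded Gaussian} is a product of $n$ univariate Gaussians, each with
mean in $[-\mu_{\max},\mu_{\max}]$ and variance in
$[\sigma_{\min}^2,\sigma_{\max}^2]$.
\end{definition}

\noindent\textbf{Notational convention.}
The target is $\Z=\sum_{i=1}^k\pi^i\X^i$, where the $\X^i$ are bounded
Gaussians and the weights $\pi^i\ge0$ sum to $1$. We take
$\eps,\delta\in(0,1/2]$ and set $L=\mu_{\max}\sigma_{\max}/\sigma_{\min}$. All
coordinate means lie in $[-L,L]$ and all standard deviations in $[1/L,L]$, so
\begin{equation}\label{eq:moments}
\E[\Z_j^2]\le2L^2,\qquad \E[\Z_j^4]\le10L^4,\qquad \E[\Z_j^8]=O(L^8),
\end{equation}
and the same holds for each $\X^i$. We write $\|\cdot\|$ for the Euclidean
norm and its operator norm. A vector is \emph{$s$-sparse} if it has at most
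$s$ nonzero entries.

\medskip
\noindent\textbf{Standard tools.}
Carath\'eodory's theorem says that, in a real vector space of dimension at
most $k$, every point in the convex hull of a set is a convex combination of
at most $k+1$ points of the set. We also use two textbook facts, whose proofs
are recalled in Appendix~\ref{app}.

\begin{fact}[Median of means~\cite{NY,JVV}]\label{fact:mom}
Let $f_1,\dots,f_T$ be functions with $\E[f_t(\Z)^2]\le B$, and let $\eta>0$.
From $O(\lceil B/\eta^2\rceil\log(T/\delta))$ samples one can, with
probability at least $1-\delta$, estimate all the $\E[f_t(\Z)]$ to within
$\eta$.
\end{fact}

\begin{fact}\label{fact:mix}
For distributions $\PP^i,\QQ^i$ and mixing weights $\pi^i\ge0$, $\rho^i>0$,
\[
\mathrm{KL}\Big(\sum_i\pi^i\PP^i\,\Big\|\,\sum_i\rho^i\QQ^i\Big)
\le\ln\max_i\frac{\pi^i}{\rho^i}+\sum_i\pi^i\,\KL{\PP^i}{\QQ^i}.
\]
\end{fact}

\section{Listing candidate means with sparse vectors}\label{sec:list}

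Nothing in this section is specific to Gaussians. We first approximate each
mean by a few columns of $M$, with coefficients of moderate size.

\begin{lemma}\label{lem:sparse}
Let $m^1,\dots,m^k\in\R^d$, let $M=\sum_i\pi^im^i(m^i)^\top$, and let $N>0$.
For each $i$ there is a $(k+1)$-sparse $z\in\R^d$ such that
\[
\pi^i\|m^i-Mz\|^2\le1/N\qquad\text{and}\qquad\|z\|\le N\sqrt d\,\|m^i\|.
\]
\end{lemma}

\begin{proof}
Write $m^i=p+r$, where $p$ is the orthogonal projection of $m^i$ onto the span
of the eigenvectors of $M$ with eigenvalue at least $1/N$. Then
\[
\pi^i\|r\|^4=\pi^i\langle m^i,r\rangle^2\le r^\top Mr\le\|r\|^2/N,
\]
so $\pi^i\|m^i-p\|^2\le1/N$. Inverting $M$ on that span gives $p=My$ with
$\|y\|\le N\|m^i\|$.

Hence $p$ is in the convex hull of the $2d$ points $\pm\|y\|_1Me_a$, where
$e_1,\dots,e_d$ is the standard basis. These points lie in the column space of
$M$, which has dimension at most $k$. By Carath\'eodory's theorem, $p$ is a
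convex combination of at most $k+1$ of them. That is, $p=Mz$ for a
$(k+1)$-sparse $z$ with $\|z\|\le\|y\|_1\le N\sqrt d\,\|m^i\|$.
\end{proof}

Next we replace $M$ by a matrix that can be observed. Given an integer
$N\ge\max(d,9)$, let $\Gamma$ be the set of $(2k+2)$-sparse vectors in
$[-N^3,N^3]^d$ whose entries are integer multiples of $N^{-3}$. Then
$|\Gamma|\le(d(2N^6+1))^{2k+2}=N^{O(k)}$.

\begin{theorem}\label{thm:list}
Let $\Y=\sum_{i=1}^k\pi^i\Y^i$ be a mixture on $\R^d$ with
$\E\|\Y^i\|^2\le N$ for all $i$. Suppose the covariance matrices of the $\Y^i$
are block diagonal, with common blocks of size at most $2$. Let $\hat S$ be
entrywise within $N^{-4}$ of $S=\E[\Y\Y^\top]$. Then for each $i$ the list
\[
V=\{\hat Sz-u:\ z,u\in\Gamma\}
\]
contains a vector $v^i$ with $\pi^i\|\E[\Y^i]-v^i\|^2\le4/N$.
\end{theorem}

\begin{proof}
Put $m^i=\E[\Y^i]$, so that $\|m^i\|\le\sqrt N$. We have $S=M+D$, with $M$ as
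in Lemma~\ref{lem:sparse} and $D=\sum_i\pi^i\,\mathrm{Cov}(\Y^i)$. Both terms
are positive semidefinite, so $\|D\|\le\|S\|\le\mathrm{tr}\,S\le N$.

Fix $i$, take $z$ from Lemma~\ref{lem:sparse}, and put $u=Dz$. Then
\[
Mz=Sz-u,\qquad\|z\|\le N^2,\qquad\|u\|\le N^3.
\]
The columns of $D$ are $2$-sparse, so $u$ is $(2k+2)$-sparse. Round the entries
of $z$ and $u$ toward zero to obtain $z',u'\in\Gamma$. Each vector moves by at
most $\sqrt dN^{-3}\le N^{-2}$. Since $\|\hat S-S\|\le dN^{-4}\le N^{-3}$, the
vector $v^i=\hat Sz'-u'$ satisfies
\[
\|v^i-Mz\|\le\|\hat S-S\|\,\|z'\|+\|S\|\,\|z'-z\|+\|u'-u\|
\le\frac3N\le\frac1{\sqrt N}.
\]
By Lemma~\ref{lem:sparse} and the triangle inequality,
$\sqrt{\pi^i}\,\|m^i-v^i\|\le2/\sqrt N$.
\end{proof}

\section{Listing candidate first and second moments}\label{sec:moments}

We return to the Gaussian mixture $\Z$. Until the end of
Section~\ref{sec:together}, let
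\[
N=\lceil42\,nkL^6/\eps\rceil,\qquad
\phi(x)=(x_1,x_1^2,\dots,x_n,x_n^2)\in\R^{2n}.
\]

\begin{corollary}\label{cor:list}
Using $\poly(N)\log(1/\delta)$ samples and time $N^{O(k)}\log(1/\delta)$, one
can build a list $V\subset\R^{2n}$ of size $N^{O(k)}$ which, with probability
at least $1-\delta/2$, contains vectors $v^1,\dots,v^k$ with
\begin{equation}\label{eq:good}
\pi^i\,\|\E[\phi(\X^i)]-v^i\|^2\le4/N\qquad\text{for all }i.
\end{equation}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:list} with $\Y^i=\phi(\X^i)$ and $d=2n$. The
coordinates of $\X^i$ are independent, so $\mathrm{Cov}(\Y^i)$ is block
diagonal with $2\times2$ blocks. By~\eqref{eq:moments},
$\E\|\Y^i\|^2\le12nL^4\le N$. Each entry of $S$ is the mean of a monomial
$\Z_j^a\Z_l^b$ with $a,b\in\{1,2\}$, whose second moment is at most
$\frac12\E[\Z_j^{4a}+\Z_l^{4b}]=O(L^8)$. So Fact~\ref{fact:mom} supplies
$\hat S$ from $O(L^8N^8\log(n/\delta))$ samples.
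\end{proof}

\section{From moment vectors to mixtures of Gaussians}\label{sec:convert}

\subsection{Converting one vector}

Given $v=(a_1,b_1,\dots,a_n,b_n)\in\R^{2n}$, define a bounded Gaussian $\G(v)$
by clipping. In coordinate $j$, its mean $\nu_j$ is the point of
$[-\mu_{\max},\mu_{\max}]$ nearest to $a_j$, and its variance $t_j$ is the
point of $[\sigma_{\min}^2,\sigma_{\max}^2]$ nearest to $b_j-\nu_j^2$.

\begin{lemma}\label{lem:convert}
For every bounded Gaussian $\X$ and every $v\in\R^{2n}$,
\[
\KL{\X}{\G(v)}\le5L^6\,\|\E[\phi(\X)]-v\|^2.
\]
\end{lemma}

\begin{proof}
Both sides are sums over the $n$ coordinates, so we may take $n=1$ and drop
the subscripts. Let $\X$ have mean $\mu$ and variance $s$, and put
$\alpha=|\mu-a|$ and $\beta=|\mu^2+s-b|$. Clipping to an interval does not
increase the distance to any point of that interval. Hence
$|\mu-\nu|\le\alpha$ and $|s-t|\le|s-b+\nu^2|\le\beta+2L\alpha$. The formula
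for the divergence of two Gaussians and the bound $\ln(t/s)\le t/s-1$ give
\begin{align*}
\KL{\X}{\G(v)}
&=\frac12\Big(\ln\frac ts+\frac st-1\Big)+\frac{(\mu-\nu)^2}{2t}
\le\frac{(s-t)^2}{2st}+\frac{(\mu-\nu)^2}{2t}\\
&\le L^4(\beta^2+4L^2\alpha^2)+L^2\alpha^2
\le5L^6(\alpha^2+\beta^2).\qedhere
\end{align*}
\end{proof}

\subsection{Getting a list that contains a good mixture}

Let $\mathcal H$ be the list of all mixtures $\sum_{i=1}^k\rho^i\G(v^i)$ in
which $v^1,\dots,v^k\in V$ and the weight vector $\rho$ is proportional to
some $w\in\{1,\dots,N+1\}^k$. Its size is at most
$((N+1)|V|)^k=N^{O(k^2)}$.

\begin{lemma}\label{lem:good}
If $V$ contains vectors satisfying~\eqref{eq:good}, then some
$\Z^\star\in\mathcal H$ has $\KL{\Z}{\Z^\star}\le\eps/2$.
\end{lemma}

\begin{proof}
Use those vectors, with $w^i=\lfloor N\pi^i\rfloor+1$. Then $w^i\ge N\pi^i$
and $\sum_iw^i\le N+k$, so $\pi^i/\rho^i\le1+k/N$. By Fact~\ref{fact:mix},
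Lemma~\ref{lem:convert} and~\eqref{eq:good},
\[
\KL{\Z}{\Z^\star}\le\frac kN+5L^6\cdot\frac{4k}N
\le\frac{21kL^6}N\le\frac\eps2.\qedhere
\]
\end{proof}

\section{Assembling the learner}\label{sec:together}

\subsection{Comparing hypotheses by likelihood}

We will rank hypotheses by the expected log-likelihood
$\ell(\QQ)=\E[\ln\QQ(\Z)]$. The function $\ln\QQ$ is unbounded, but
Fact~\ref{fact:mom} asks only for a second moment.

\begin{lemma}\label{lem:ll}
Every mixture $\QQ$ of bounded Gaussians has
$\E[(\ln\QQ(\Z))^2]=O(n^2L^8)$.
\end{lemma}

\begin{proof}
A bounded Gaussian $\X$ with means $\mu_j$ and variances $\sigma_j^2$ satisfies
\[
|\ln\X(x)|\le\sum_{j=1}^n\Big(\big|\ln(\sqrt{2\pi}\,\sigma_j)\big|
+\frac{(x_j-\mu_j)^2}{2\sigma_j^2}\Big)\le2nL^4+L^2\|x\|^2.
\]
The same bound holds for $|\ln\QQ(x)|$, because $\QQ(x)$ lies between the
least and the greatest of its component densities at $x$. Finally,
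$\E\|\Z\|^4\le n\sum_j\E[\Z_j^4]\le10n^2L^4$ by~\eqref{eq:moments}.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\eps,\delta$ and samples from any mixture
$\Z$ of $k$ bounded Gaussians in $\R^n$, outputs a mixture $\Z'$ of $k$
bounded Gaussians such that $\KL{\Z}{\Z'}\le\eps$ with probability at least
$1-\delta$. It draws $\poly(nkL/\eps)\log(1/\delta)$ samples and runs in time
$(nkL/\eps)^{O(k^2)}\log(1/\delta)$.
\end{theorem}

Since $k\le2^k\le(nL/\eps)^k$, this is within the time bound
$(nL/\eps)^{O(k^3)}\log(1/\delta)$ of~\cite{FOS06} for every $k$.

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Estimate $S=\E[\phi(\Z)\phi(\Z)^\top]$ and form
$V=\{\hat Sz-u:z,u\in\Gamma\}$, as in Corollary~\ref{cor:list}.
\item Form the list of mixtures $\mathcal H$.
\item On fresh samples, estimate $\ell(\QQ)$ to within $\eps/4$ for every
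$\QQ\in\mathcal H$. Output a mixture $\Z'$ with the largest estimate.
\end{enumerate}
Step~1 fails with probability at most $\delta/2$. By Lemma~\ref{lem:ll} and
Fact~\ref{fact:mom}, so does Step~3 if it uses
$O(n^2L^8\eps^{-2}\log(|\mathcal H|/\delta))$ samples. Suppose that neither
fails, and let $\Z^\star$ be as in Lemma~\ref{lem:good}. Then
$\ell(\Z')\ge\ell(\Z^\star)-\eps/2$, and therefore
\[
\KL{\Z}{\Z'}=\KL{\Z}{\Z^\star}+\ell(\Z^\star)-\ell(\Z')\le\eps.
\]
Since $\log|\mathcal H|=O(k^2\log N)$, the total number of samples is
$\poly(N)\log(1/\delta)$. Evaluating one hypothesis at one sample takes
$O(nk)$ operations, so the total time is $N^{O(k^2)}\log(1/\delta)$.
\end{proof}

\section{An extension to the Boolean cube}\label{sec:ext}

Theorem~\ref{thm:list} applies to other product distributions as well. As an
example, it gives the result of~\cite{FOS08} for the Boolean cube with the
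exponent of~\cite{CM}, while keeping $k$ components and the KL guarantee.

\begin{corollary}
A mixture of $k$ product distributions on $\{0,1\}^n$ can be learned to KL
divergence $\eps$ by a mixture of the same kind, with probability at least
$1-\delta$, in time $(nk/\eps)^{O(k^2)}\log(1/\delta)$.
\end{corollary}

\begin{proof}
Let $N=\lceil42nk/\eps\rceil^2$ and $\tau=N^{-1/2}$. Apply
Theorem~\ref{thm:list} to the mixture itself, obtaining $\hat S$ from
Fact~\ref{fact:mom}. Let $\G(v)$ be the product distribution whose $j$th mean
$q_j$ is $v_j$ clipped to $[\tau,1-\tau]$. For $p\in[0,1]$ we have
$|p-q_j|\le|p-v_j|+\tau$. So, by $\ln x\le x-1$,
\[
\KL{\mathrm{Ber}(p)}{\mathrm{Ber}(q_j)}\le\frac{(p-q_j)^2}{q_j(1-q_j)}
\le\frac{4(p-v_j)^2}{\tau}+4\tau.
\]
The proof of Lemma~\ref{lem:good} now yields a member of $\mathcal H$ with
divergence at most $k/N+16k\tau+4n\tau\le21nk\tau\le\eps/2$. Every
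$\QQ\in\mathcal H$ has $|\ln\QQ|\le n\ln(1/\tau)$ on the cube, so Step~3 of
Theorem~\ref{thm:main} finishes the proof as before.
\end{proof}

\appendix

\section{Proofs of the standard facts}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:mom}]
Split the samples into an odd number $r\ge8\ln(T/\delta)$ of groups of size
$\lceil4B/\eta^2\rceil$. Estimate $\E[f_t(\Z)]$ by the median of the $r$ group
averages of $f_t$. By Chebyshev's inequality, each average errs by more than
$\eta$ with probability at most $1/4$. The median does so only if at least
half of the averages do, which by Hoeffding's inequality has probability at
most $e^{-r/8}\le\delta/T$. Take a union bound over $t$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:mix}]
The log-sum inequality~\cite{CT}, which is Jensen's inequality for $x\ln x$,
states that for $a_i,b_i\ge0$,
\[
\Big(\sum_ia_i\Big)\ln\frac{\sum_ia_i}{\sum_ib_i}\le\sum_ia_i\ln\frac{a_i}{b_i}.
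\]
Put $a_i=\pi^i\PP^i(x)$ and $b_i=\rho^i\QQ^i(x)$, and integrate over $x$. The
left side becomes the divergence of the two mixtures. The right side becomes
$\sum_i\pi^i\ln(\pi^i/\rho^i)+\sum_i\pi^i\,\KL{\PP^i}{\QQ^i}$, and the first
sum is at most $\ln\max_i(\pi^i/\rho^i)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJOS} J.~Acharya, A.~Jafarpour, A.~Orlitsky and A.~T.~Suresh.
Near-optimal-sample estimators for spherical Gaussian mixtures.
\emph{NIPS}, 2014. arXiv:1402.4746.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{J. Comput. Syst. Sci.} 74, 2008.

\bibitem{BDJ} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~Kane, P.~Kothari and
S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians.
\emph{STOC}, 2022.

\bibitem{BS} M.~Belkin and K.~Sinha.
Polynomial learning of distribution families. \emph{FOCS}, 2010.

\bibitem{CK} S.~Chen and A.~Kalavasis.
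Learning Gaussian mixture models using PSD density fitting.
arXiv:2612.38154, 2026.

\bibitem{CM} S.~Chen and A.~Moitra.
Beyond the low-degree algorithm: mixtures of subcubes and their applications.
\emph{STOC}, 2019. arXiv:1803.06521.

\bibitem{CT} T.~Cover and J.~Thomas.
\emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{FOS06} J.~Feldman, R.~O'Donnell and R.~Servedio.
PAC learning mixtures of axis-aligned Gaussians with no separation assumption.
\emph{COLT}, 2006, pp.~20--34. We cite the full version, arXiv, September 2006.

\bibitem{FOS08} J.~Feldman, R.~O'Donnell and R.~Servedio.
Learning mixtures of product distributions over discrete domains.
\emph{SIAM J. Comput.} 37(5):1536--1564, 2008. Preliminary version in
\emph{FOCS}, 2005.

\bibitem{HC} H.~He and G.~Cheng.
Sharp proper estimation of fixed-component Gaussian location mixtures in
polynomial time. arXiv:2608.12701, 2026.

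\bibitem{JO} P.~Jain and S.~Oh.
Learning mixtures of discrete product distributions using spectral
decompositions. \emph{COLT}, 2014. arXiv:1311.2972.

\bibitem{JVV} M.~Jerrum, L.~Valiant and V.~Vazirani.
Random generation of combinatorial structures from a uniform distribution.
\emph{Theoret. Comput. Sci.} 43, 1986.

\bibitem{KSV} R.~Kannan, H.~Salmasian and S.~Vempala.
The spectral method for general mixture models. \emph{COLT}, 2005.

\bibitem{KMR} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire and
L.~Sellie. On the learnability of discrete distributions.
\emph{STOC}, 1994, pp.~273--282.

\bibitem{MV} A.~Moitra and G.~Valiant.
Settling the polynomial learnability of mixtures of Gaussians.
\emph{FOCS}, 2010.

\bibitem{NY} A.~Nemirovsky and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{VW} S.~Vempala and G.~Wang.
A spectral algorithm for learning mixtures of distributions.
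\emph{FOCS}, 2002.

\end{thebibliography}

\end{document}
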